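\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Enn}{\mathbb{N}}
\newcommand{\cc}{\mathbf{c}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Greedy sequences with integer averages:\\
omitted values and automata for arbitrary initial terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choose each term of a sequence to be the least unused natural number that
makes the $n$'th partial sum divisible by $n+k$. Shallit showed that three
such sequences are computed by Fibonacci automata, and deduced that one of
them, due to Quet, is a permutation. We treat every integer $k$ and every
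finite choice of initial data. The sequence always omits
$p\log_\varphi X+O(1)$ natural numbers up to $X$, where $\varphi$ is the
golden ratio and $p$ is a computable integer. The values of $p$ that occur are
exactly $0$ and the numbers $\lfloor m\varphi^2\rfloor-1$ for $m\geq1$.
The sequence is Fibonacci-synchronized if and only if $p=0$. In particular,
every permutation obtained in this way is Fibonacci-synchronized, and it is
decidable whether given initial data produce a permutation.
\end{abstract}

\section{Introduction}

We write $\Enn$ for the set of nonnegative integers,
$\varphi=(1+\sqrt5)/2$, and $F_i$ for the Fibonacci numbers, with $F_0=0$ and
$F_1=1$. Shapovalov \cite{Shapovalov} asked for an ordering of the positive
integers in which every running average is an integer. Venkatachala
\cite{Venkatachala} proved that the greedy algorithm finds one, namely
$1,3,2,6,8,4,11,\ldots$. This paper determines what the same algorithm does
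from an arbitrary starting point.

A \emph{seed} is a triple $(N,U_N,S_N)$, where $N\in\Enn$, the set
$U_N\subset\Enn$ is finite, and $S_N$ is an integer. For $n>N$, let $a(n)$ be
the smallest element of $\Enn$ for which
\begin{itemize}
\item[(a)] $a(n)\notin U_{n-1}$;
\item[(b)] $n$ divides $S_{n-1}+a(n)$.
\end{itemize}
Then put
$$U_n=U_{n-1}\cup\{a(n)\},\qquad S_n=S_{n-1}+a(n),\qquad h(n)=S_n/n .$$
A rule that asks for the $n$'th partial sum to be congruent to a fixed $c$
modulo $n+k$ takes this form after we shift the index and subtract $c$ from
the sum. A natural number is \emph{omitted} if it lies in no $U_n$, and $M(X)$
is the number of omitted numbers that are at most $X$.

A list of $N$ distinct positive integers gives a seed: $U_N$ consists of $0$
and the list, and $S_N$ is its sum. Table~\ref{tab1} shows what happens for
the list $1,3,8,12$. All the running averages are integers, including the
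first four. We will see that this sequence omits infinitely many numbers.

\begin{table}[H]
\begin{center}
\small\setlength{\tabcolsep}{3.6pt}
\begin{tabular}{c|cccccccccccccccccccccc}
$n$&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19&20&21&22\\
\hline
$a(n)$&1&3&8&12&6&18&15&9&27&11&22&24&13&41&30&16&33&17&36&38&19&63\\
$h(n)$&1&2&4&6&6&8&9&9&11&11&12&13&13&15&16&16&17&17&18&19&19&21
\end{tabular}
\end{center}
\caption{The greedy continuation of $1,3,8,12$.}
\label{tab1}
\end{table}

Earlier work concerns individual seeds. Following a suggestion of
Avdispahi\'c, Shallit \cite[Table~4]{Shallit23} considered a family $A_k$,
$k\geq-1$. For $k\geq0$ it begins $0,1,\ldots,k$ and continues with
$A_k(n)=a(n+k)$ for the seed $(2k,\{0,\ldots,k\},0)$. For $k=-1$ it begins
$0,1$ and continues with $A_{-1}(n)=a(n-1)$ for the seed $(0,\{0,1\},1)$. Here
$A_0$ is Venkatachala's sequence, $A_1$ is that of Avdispahi\'c and Zejnulahi
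\cite{AZ}, and $A_{-1}$ is Quet's. With the theorem-prover {\tt Walnut},
Shallit showed that these three are \emph{Fibonacci-synchronized}: a finite
automaton reading two Zeckendorf representations in parallel recognizes the
graph of the sequence. He deduced Quet's conjecture that $A_{-1}$ is a
permutation. Dekking \cite{Dekking} treated $A_0$ and $A_1$ by other means.
Recently Mart\'inez and Malaina \cite{MM} found a formula for the sequence
with seed $(3,\{0,1,3\},4)$, proved that it also gives a permutation, and
suggested studying further changes of the initial terms.

Our main result covers all seeds.

\begin{theorem}\label{main}
Every seed has a \emph{rank} $p\in\Enn$ with the following properties.
\begin{itemize}
\item[(a)] With implied constants depending on the seed,
$$M(X)=p\log_\varphi X+O(1),\qquad h(n)=n/\varphi+p\log_\varphi n+O(1).$$
\item[(b)] The sequence $a$ is Fibonacci-synchronized if and only if $p=0$,
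that is, if and only if finitely many numbers are omitted.
\item[(c)] If $p\geq1$, and $L_j$ is the number of integers strictly between
the $j$'th and $(j+1)$'st omitted numbers, then $L_{j+2p}=L_{j+p}+L_j$ for all
large $j$.
\item[(d)] The set of ranks of all seeds is
$$\{0\}\cup\{\lfloor m\varphi^2\rfloor-1: m\geq1\}
=\{0,1,4,6,9,12,14,17,\ldots\}.$$
Each of these is the rank of a finite list of distinct positive integers.
\item[(e)] An algorithm computes $p$ from the seed. When $p=0$ it also
computes the omitted set and an automaton for $a$. In particular, it is
decidable whether a seed omits any number.
\end{itemize}
\end{theorem}

Thus every permutation produced by the greedy rule has an automaton, but not
every sequence produced by it does. Moreover, a sequence can omit about
$\log_\varphi X$ or $4\log_\varphi X$ numbers up to $X$, but not about
$2\log_\varphi X$ or $3\log_\varphi X$. The simplest case of our analysis
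extends Shallit's theorem to his whole family.

\begin{corollary}\label{family}
For every $k\geq-1$, the sequence $A_k$ is a Fibonacci-synchronized
permutation of $\Enn$.
\end{corollary}

We use several known ideas. In the examples above, $h$ eventually stays fixed
or increases by $1$ according to whether its current value has been used; this
rule appears in \cite{Venkatachala,AZ}. It turns out to characterize rank $0$.
That case is close in spirit to work on Wythoff pairs with altered initial
conditions by Fraenkel and Krieger \cite{FK}, by Hu, Sleator, and Tsin
\cite{HST}, and by Renard and Rigo \cite{RR}. We also use the classical coding
of Sturmian words by a rotation \cite[Chap.~2]{Lothaire}. Most of our effort
goes into positive rank, where the two-way rule fails infinitely often. No
proof depends on a machine computation.

\section{The greedy rule and a morphism}

Put $\alpha=\varphi^{-2}$ and $\beta=\varphi^{-1}$. We often use
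$$\alpha+\beta=1,\qquad \alpha^2=3\alpha-1,\qquad
\alpha\beta=\beta-\alpha,\qquad 2-\alpha=\varphi .$$
To \emph{advance} a seed is to replace it by $(n,U_n,S_n)$ for some $n>N$. This
changes neither the later terms nor the omitted set. Since $S_n\to\infty$, we
may assume that $N\geq1$ and $S_N=Nh(N)$ with $h(N)\in\Enn$.

For $n>N$ and an integer $i$, define
$$\delta(n)=h(n)-h(n-1),\qquad \ell_i(n)=h(n-1)+in,\qquad
P_i(n)=|U_{n-1}\cap[\ell_i(n),\infty)| .$$
Since $S_{n-1}\equiv-h(n-1)\pmod n$, the greedy rule says that $\delta(n)$ is
the least $i$ with $\ell_i(n)\in\Enn\setminus U_{n-1}$, and that
$a(n)=\ell_{\delta(n)}(n)$. In particular, $\ell_i(n)\in U_{n-1}$ for
$0\leq i<\delta(n)$. Note also that $\ell_i(n+1)=\ell_i(n)+\delta(n)+i$.

\begin{lemma}\label{mono}
If $i\geq1$ and $\delta(n)\geq-i$, then $P_i(n+1)\leq P_i(n)$. In the case of
equality, the set $U_n\cap[\ell_i(n),\ell_i(n+1))$ is $\{\ell_i(n)\}$ if
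$\delta(n)\geq i$, and is empty otherwise.
\end{lemma}

\begin{proof}
Call this set $I$. If $\delta(n)<i$, then $P_i(n+1)=P_i(n)-|I|$. If
$\delta(n)\geq i$, then $P_i(n+1)=P_i(n)+1-|I|$ and $\ell_i(n)\in I$.
\end{proof}

\begin{lemma}\label{settle}
\leavevmode
\begin{itemize}
\item[(a)] There is an integer $K\geq1$ with $|\delta(n)|\leq K$ and
$P_K(n)=0$ for all $n>N$.
\item[(b)] For all large $n$ we have $h(n-1)<n$, and hence $\delta(n)\geq0$.
\item[(c)] The number of $n\in[X,2X]$ with $\delta(n)\geq2$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $K$ so that $h(n-1)\leq Kn$ and $P_K(n)=0$ hold for $n=N+1$. These two
conditions imply $|\delta(n)|\leq K$. Hence, using Lemma~\ref{mono}, they pass
from $n$ to $n+1$. This proves (a).

We next prove a claim: \emph{if $J\geq1$ and $\delta(n)\geq-J$ for all large
$n$, then the number of $n\in[X,2X]$ with $\delta(n)>J$ is bounded.} Let $m$ be
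large, and suppose that $m\leq n<m+m/(K+J)$ and $\delta(n)>J$. Then
$\ell_J(n)\in U_{n-1}$ and $\ell_J(m)\leq\ell_J(n)<\ell_J(m)+m$. Consider $n'$
with $m\leq n'<n$. If $\delta(n')\leq J$, then
$a(n')<\ell_J(n'+1)\leq\ell_J(n)$. Otherwise
$a(n')\geq\ell_J(m)+m>\ell_J(n)$. Therefore $\ell_J(n)\in U_{m-1}$. Different
such $n$ give different values $\ell_J(n)$, so there are at most $P_J(m)$ of
them. By Lemma~\ref{mono} this is bounded. A bounded number of these intervals
covers $[X,2X]$, and the claim follows.

For (b), suppose that $J\geq1$ and $h(n-1)<(J+1)n$ for all large $n$. This is
true for $J=K$, so by descent it suffices to deduce that $h(n-1)<Jn$ for all
large $n$. Suppose instead that $h(X-1)\geq JX$ for arbitrarily large integers
$X$. As $\delta(n)\geq-J$ eventually, the claim shows that the positive terms
of $\sum_{N<n<X}(\delta(n)-J)$ total $O(\log X)$. The sum is bounded below, so
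$\delta(n)=J$ for all but $O(\log X)$ indices $n<X$. It follows that
$h(n)=Jn+O(\log X)$ and $a(n)=2Jn+O(\log X)$ at the indices with
$\delta(n)=J$. So $U_{X-1}$ has at most $X/2+O(\log X)$ elements below $JX$.

On the other hand, the intervals $[h(n-1),h(n))$ with $N<n<X$ cover
$[h(N),JX)$. Those with $\delta(n)\neq J$ cover $O(\log X)$ integers. The rest
have length $J$ and left endpoint in $U_{X-1}$. So $U_{X-1}$ has at least
$X-O(\log X)$ elements below $JX$, a contradiction. This proves (b), and (c) is
the claim for $J=1$.
\end{proof}

By the two lemmas, each $P_i(n)$ with $i\geq1$ is eventually constant.

\begin{definition}
The \emph{rank} of the seed is $p=\lim_{n\to\infty}P_1(n)$.
\end{definition}

Advance the seed so that $h(n-1)<n$ for all $n>N$, and so that all the $P_i$
with $i\geq1$ are constant for $n>N$. Each $\ell_i$ with $i\geq1$ is then
strictly increasing, and the equality case of Lemma~\ref{mono} gives
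\begin{equation}\label{catch}
x\in U_{m-1},\ x\geq\ell_i(m)\quad\Longrightarrow\quad
x=\ell_i(n)\text{ for some $n\geq m$ with $\delta(n)>i$}.
\end{equation}

Define a binary word $w=w_0w_1\cdots$ by setting $w_x=1$ exactly when
$x\in U_N$, or $x=a(n)$ for some $n$ with $\delta(n)\geq1$. Call an integer
$v>h(N)$ \emph{visited} if it is a value of $h$, and \emph{skipped} otherwise.
When $h$ first reaches $v$, the number $v$ has already been used if and only if
$w_v=1$. If so, $h$ increases at the next step. If not, the next term is $v$,
and $h$ increases one step later. Thus visited numbers are never omitted, and
a skipped number $s$ is omitted if and only if $w_s=0$.

For visited $v$, let $t(v)$ be the index $n$ with $h(n-1)=v<h(n)$, and let
$g(v)=v+t(v)=\ell_1(t(v))$. For consecutive visited numbers $v<v'$ we have just
seen that
\begin{equation}\label{time}
t(v')-t(v)=2-w_{v'} .
\end{equation}

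Let $\sigma$ be the morphism
$$\sigma(0)=010,\qquad \sigma(1)=10 .$$
The \emph{block} of a visited number $v$ is the word $\sigma(w_v)$. The block
of a skipped number is $0$.

\begin{lemma}\label{blocks}
The blocks of the successive integers, starting with the first visited one,
concatenate to form a suffix of $w$. In this factorization the $1$ in the
block of a visited number $v$ is at position $g(v)$.
\end{lemma}

\begin{proof}
Let $\ell_1(n)\leq x<\ell_1(n+1)$. Terms $a(m)$ with $m\leq n$ and
$\delta(m)=0$ are less than $x$, while those with $m>n$ and $\delta(m)\geq1$
exceed $x$. So $w_x=1$ if and only if $x\in U_n$. By Lemma~\ref{mono} this
means that $x=\ell_1(n)$ and $\delta(n)\geq1$. Hence the $1$'s in the suffix
are at the positions $g(v)$. By Eq.~\eqref{time}, the number of $0$'s between
$g(v)$ and $g(v')$ is $1+(v'-v-1)+(1-w_{v'})$, as the factorization requires.
\end{proof}

Let $R(x)=w_0+\cdots+w_x$, and let $B(x)$ count the skipped numbers up to $x$.
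Summing Eq.~\eqref{time} and counting blocks, we find constants $c_1,c_2$ such
that, for visited $v$,
\begin{equation}\label{count}
t(v)=2v-R(v)-B(v)-M(v)+c_1,\qquad R(g(v))=v-B(v)+c_2 .
\end{equation}

\begin{proposition}\label{asym}
We have $h(n)=n/\varphi+M(n)+O(1)$ and $M(n)=O(\log n)$.
\end{proposition}

\begin{proof}
Eq.~\eqref{time} gives $n/2-O(1)\leq h(n)\leq n$. So Lemma~\ref{settle} gives
$B(2x)-B(x)=O(1)$, and hence $M(2x)-M(x)=O(1)$. This proves the second
statement. Put
$$\theta(x)=\alpha x-R(x)-B(x)+\beta M(x).$$
Since $v<g(v)\leq3v+O(1)$, both $B$ and $M$ change by $O(1)$ between $v$ and
$g(v)$. Substituting Eq.~\eqref{count} therefore yields
$\theta(g(v))=\alpha\theta(v)+O(1)$. The numbers $g(v)$ have bounded gaps and
$\theta$ has bounded increments. So for each large $x$ there is a $v<x$ with
$|\theta(x)|\leq\alpha|\theta(v)|+O(1)$, and $\theta$ is bounded. Now
Eq.~\eqref{count} reads $t(v)=\varphi v-\varphi M(v)+\theta(v)+c_1$. Take
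$v=h(n)$, so that $t(v)=n+O(1)$ and $M(v)=M(n)+O(1)$.
\end{proof}

We also record how $\sigma$ acts on rotation words. Write $\{\cdot\}$ for the
fractional part. For $0\leq u<1$, let $\cc_u$ be the infinite binary word whose
first $l$ letters contain $\lfloor u+l\alpha\rfloor$ ones, for every $l$. Its
$l$'th letter is $0$ if and only if $\{u+l\alpha\}\geq\alpha$, and deleting $l$
letters leaves $\cc_{\{u+l\alpha\}}$. We have
\begin{equation}\label{rot}
\sigma(\cc_u)=\cc_{\alpha u+\alpha},\qquad 0\,\sigma(\cc_u)=\cc_{\alpha u}.
\end{equation}
Indeed, put $u'=\{u+\alpha\}$. If $u<\beta$, then $\cc_u=0\,\cc_{u'}$ and
$\cc_{\alpha u+\alpha}=010\,\cc_{\alpha u'+\alpha}$. If $u\geq\beta$, then
$\cc_u=1\,\cc_{u'}$ and $\cc_{\alpha u+\alpha}=10\,\cc_{\alpha u'+\alpha}$.
Iteration gives the first identity, and the second follows because
$\alpha u<\beta$.

\section{Automata for the sequences of rank zero}

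We need two standard facts, both found in \cite{Shallit22}. First, a relation
on $\Enn$ defined by a first-order formula from addition, order, and relations
recognized by Fibonacci automata is itself recognized by a Fibonacci
automaton, which can be computed. Second, $n\mapsto\lfloor n\varphi\rfloor$ is
Fibonacci-synchronized.

\begin{theorem}\label{zero}
A seed has rank $0$ if and only if there is an $n$ with
\begin{equation}\label{terminal}
0\leq h(n-1)<n\quad\text{and}\quad P_1(n)=0 .
\end{equation}
For any such $n$, the omitted numbers are those below $h(n-1)$ that are not in
$U_{n-1}$. Furthermore, $a$ is Fibonacci-synchronized, and an automaton can be
computed from $n$, $h(n-1)$, and $U_{n-1}$.
\end{theorem}

\begin{proof}
If the rank is $0$, then \eqref{terminal} holds for all large $n$. Conversely,
\eqref{terminal} forces $\delta(n)\in\{0,1\}$, and so by Lemma~\ref{mono} it
holds at $n+1$ too. The rank is then $0$ and no further number is skipped,
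which identifies the omitted set.

Advance the seed to $N=n-1$, put $v=h(N)$, and let $y=w_v\cdots w_{v+n-1}$.
This is the characteristic word of $U_N$ on $[v,v+n)$. As in
Lemma~\ref{blocks}, it is followed by $\sigma(w_v)\sigma(w_{v+1})\cdots$.
Therefore
$$w_vw_{v+1}\cdots=y\,\sigma(y)\,\sigma^2(y)\cdots .$$
Cut this word into pieces $\sigma^k(b)$, where $k\geq0$ and $b$ runs through
the $n$ letters of $y$. The words $\sigma^k(1)$ and $\sigma^k(0)$ have lengths
$F_{2k+1}$ and $F_{2k+2}$, and contain $F_{2k+1}-F_{2k}$ and $F_{2k}$ ones,
respectively. So for each of the $n$ letters, the starting position of its
$k$'th piece has the form $c+c'F_{2k}+c''F_{2k+1}$, with computable integer
coefficients independent of $k$. The same is true of the number of ones before
that position. The set of pairs $(F_{2k},F_{2k+1})$ is recognized by a
Fibonacci automaton.

It remains to count ones inside a piece. By Eq.~\eqref{rot} the word
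$\cc_\beta=10\cdots$ is fixed by $\sigma$, so it begins with
$\sigma^k(1)\sigma^k(0)$. Put $r(l)=\lfloor\beta+l\alpha\rfloor$. The
length-$l$ prefixes of $\sigma^k(1)$ and $\sigma^k(0)$ contain $r(l)$ and
$r(F_{2k+1}+l)-r(F_{2k+1})$ ones. The function $r$ is synchronized, since
$r(l)=2(l-1)-\lfloor(l-1)\varphi\rfloor$ for $l\geq2$.

Thus the graph of $R$ on $[v,\infty)$ is defined by a disjunction of $n$
first-order formulas, and $R$ is synchronized. By Eq.~\eqref{count}, so is
$t(x)=2x-R(x)+\text{const}$. Finally, for $m\geq n+2$ we have
$h(m)=\min\{x:t(x)>m\}$, and $a(m)$ equals $h(m-1)$ if $h(m)=h(m-1)$, and
$h(m-1)+m$ otherwise. These are first-order definitions too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{family}]
For $k\geq1$ take $n=2k+1$, where $h(n-1)=0$ and $U_{n-1}=\{0,\ldots,k\}$. For
$k=0$ take $n=2$, where $h(1)=1$ and $U_1=\{0,1\}$. For $k=-1$ take $n=5$,
where $h(4)=4$ and $U_4=\{0,1,2,3,4,6\}$. In each case \eqref{terminal} holds
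and nothing is omitted.
\end{proof}

\section{Sequences of positive rank}\label{positive}

Throughout this section $p\geq1$. By \eqref{catch}, we have $\delta(n)\geq2$
infinitely often. We will show that these steps eventually follow a rigid
pattern.

\begin{lemma}
For all large $n$ we have $\delta(n)\leq2$.
\end{lemma}

\begin{proof}
Let $T_i=\{n:\delta(n)>i\}$ for $i=1,2$. If $n\in T_i$ is large, then
$\ell_{i+1}(n)$ lies in $U_n$ and is at least $\ell_i(n+1)$. By \eqref{catch}
it equals $\ell_i(\psi_i(n))$ for some $\psi_i(n)\in T_i$.
Proposition~\ref{asym} gives $\psi_i(n)\sim n(i+1+\beta)/(i+\beta)$. That is,
$\psi_1(n)\sim\varphi n$ and $\psi_2(n)\sim\rho n$, where
$\rho=\sqrt5/\varphi>1$.

Fix $Q$. For each integer $c$ with $0\leq c\leq Q$, choose an integer $b\geq0$
with $\rho^Q\leq\varphi^b\rho^c<\varphi\rho^Q$. These $Q+1$ products are
distinct, because $\varphi$ is an algebraic unit and $\sqrt5$ is not. Suppose
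$T_2$ is infinite. Since $T_2\subseteq T_1$ and $\varphi<2$, for large
$n\in T_2$ the numbers $\psi_1^b(\psi_2^c(n))$ are $Q+1$ distinct elements of
$T_1$ in an interval $[X,2X]$. For large $Q$ this contradicts
Lemma~\ref{settle}(c).
\end{proof}

Advance the seed so that $\delta\leq2$ always. Let $n_1<n_2<\cdots$ be the
indices with $\delta(n_j)=2$, and put
$$v_j=h(n_j-1),\qquad x_j=v_j+n_j,\qquad s_j=v_j+1,\qquad
\epsilon_j=1-w_{s_j}.$$
The $s_j$ are the skipped numbers, and $\epsilon_j=1$ exactly when $s_j$ is
omitted. From now on $j$ is sufficiently large, and $o(1)$ refers to
$j\to\infty$. By Lemma~\ref{blocks}, the letters of $w$ at $x_j,x_j+1,x_j+2$
are $1,0,0$, and the last of these is the block of $s_j$.

For large $n$, every element counted by $P_1(n)$ has the form
$a(n_i)=\ell_2(n_i)$, and these numbers increase with $i$. By \eqref{catch},
the $p$ elements counted by $P_1(n_j+1)$ are therefore
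$x_{j+1},\ldots,x_{j+p}$. The largest of them is $a(n_j)$, so
\begin{equation}\label{queue}
x_{j+p}=x_j+n_j .
\end{equation}
Define
\begin{gather*}
V_j=v_{j+1}-v_j,\qquad D_j=n_{j+1}-n_j,\qquad e_j=v_{j+2p}-x_j,\\
d_j=v_{j+p}-n_j=x_j-n_{j+p},\qquad \eta_j=d_{j+1}-d_j .
\end{gather*}
The two expressions for $d_j$ agree by Eq.~\eqref{queue}. They give
\begin{gather}
e_j=d_{j+p}-d_j=\eta_j+\cdots+\eta_{j+p-1},\label{esum}\\
V_{j+p}=D_j+\eta_j,\qquad D_{j+p}=V_j+D_j-\eta_j .\label{gaps}
\end{gather}
In particular, $V_j+D_j$ strictly increases when $j$ increases by $p$.
Eq.~\eqref{time} gives $D_j\leq2V_j$, so $V_j\to\infty$.

\begin{lemma}\label{offset}
There is an integer $E$ such that $1\leq e_j\leq E$ for all large $j$.
\end{lemma}

\begin{proof}
Let $f_j=2e_j-(R(v_{j+2p})-R(x_j))$. Whatever the sign of $e_j$, the integer
$f_j$ lies between $e_j$ and $2e_j$. Apply the first identity of
\eqref{count} at $v_{j+2p}$ and the second at $v_j$. Since
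$B(v_{j+2p})-B(v_j)=2p$ and $2x_j-v_j=x_{j+p}$, we get
$$n_{j+2p}=f_j+x_{j+p}-M(v_{j+2p})+\text{const}.$$
That is, $f_j+d_{j+p}-M(v_{j+2p})$ is constant. Comparing $j$ with $j-p$ gives
\begin{equation}\label{frec}
f_j+e_j=f_{j-p}+(\epsilon_{j+p}+\cdots+\epsilon_{j+2p-1}).
\end{equation}

If $e_j<0$, then $f_{j-p}<f_j<0$. So each residue class modulo $p$ contains
arbitrarily large $j$ with $e_j\geq0$. If $e_{j-p}\geq1$, the right side of
\eqref{frec} is positive, so $e_j\geq1$. If $e_{j-p}=0$, then
$s_{j+p}=x_{j-p}+1$, so $\epsilon_{j+p}=1$, and again $e_j\geq1$. Thus
$e_j\geq1$ eventually. Now \eqref{frec} gives $\frac32f_j\leq f_{j-p}+p$, so
$f_j$ and $e_j$ are bounded.
\end{proof}

Next we measure how far $w$ is from a rotation word. Guided by
Eq.~\eqref{rot}, we assign to each position $x$ a \emph{phase} $u(x)$ such that
\begin{equation}\label{window}
u(x)\in[0,\alpha)\ \text{ if }w_x=1,\qquad
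u(x)\in[\alpha,1)\ \text{ if }w_x=0 .
\end{equation}
Before the first block, choose any values that satisfy \eqref{window}. In the
block of $x$, give the last letter the phase $\alpha u(x)+\alpha$. Give the
$1$, if there is one, the phase $\alpha u(x)$, and give the $0$ before that
$1$, if there is one, the phase $\alpha u(x)+\beta$. The block of $x$ lies to
the right of position $x$, so this is a valid recursion, and it preserves
\eqref{window}.

The \emph{defect} at $x$ is
$$\gamma(x)=u(x-1)+\alpha-w_x-u(x).$$
The letter just before the block of $x$ has phase $\alpha u(x-1)+\alpha$.
Direct substitution shows that the defect vanishes at every letter of the block
of $x$ other than the first, where it equals
\begin{equation}\label{defect}
\alpha\gamma(x)\quad\text{if $x$ is visited},\qquad
\alpha\gamma(x)+\beta-\alpha\epsilon_j\quad\text{if $x=s_j$}.
\end{equation}
Put
$$u_j=u(s_j),\qquad G_j=\sum_{s_j<x\leq s_{j+1}}\gamma(x),\qquad
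m_j=R(s_{j+2p})-R(x_j+2).$$

\begin{lemma}
We have
\begin{align}
u_{j+2p}&=\alpha u_j+\alpha e_j-m_j+o(1),\label{urec}\\
G_{j+2p}&=\alpha G_j+\beta-\alpha\epsilon_{j+1}+o(1),\label{Grec}
\end{align}
and $\alpha-o(1)\leq G_j\leq1+o(1)$.
\end{lemma}

\begin{proof}
Let $H_j=\sum_{s_j<x\leq s_j+E}|\gamma(x)|$. As $V_j\to\infty$, these $E$
numbers $x$ are all visited, so their blocks cover $(x_j+2,\,x_j+2+2E]$. Also
$s_{j+2p}=x_j+2+(e_j-1)$, with $0\leq e_j-1<E$ by Lemma~\ref{offset}. Hence
\eqref{defect} gives
$$H_{j+2p}+\sum_{x_j+2<x\leq s_{j+2p}}|\gamma(x)|\leq\alpha H_j .$$
So $H_j\to0$, and the displayed sum is $o(1)$.

Summing the definition of $\gamma$ over $(x_j+2,s_{j+2p}]$, and using
$u(x_j+2)=\alpha u_j+\alpha$, gives \eqref{urec}. The blocks of the numbers in
$(s_j,s_{j+1}]$ fill $(x_j+2,x_{j+1}+2]$, and by \eqref{defect} their total
defect is $\alpha G_j+\beta-\alpha\epsilon_{j+1}$. Moving the endpoints to
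$s_{j+2p}$ and $s_{j+2p+1}$ changes this by $o(1)$, which gives \eqref{Grec}.
The bounds on $G_j$ follow, since $\beta-\alpha\epsilon_{j+1}$ lies between
$(1-\alpha)\alpha$ and $1-\alpha$.
\end{proof}

\begin{lemma}\label{eta}
For all large $j$ we have $\eta_{j+p}=\eta_j\in\{0,1\}$ and
\begin{equation}\label{link}
u_j-u_{j+1}+\epsilon_{j+1}+1-G_j=\varphi\eta_j+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_j=\varphi V_j-D_j$. By Eq.~\eqref{time}, the sum of $2-w_x$ over
$(s_j,s_{j+1}]$ is $D_j+1+\epsilon_{j+1}$. Since
$\alpha-w_x=(2-w_x)-\varphi$, summing the definition of $\gamma$ over this
interval shows that $Z_j$ equals the left side of \eqref{link}. By
\eqref{window} we have $0\leq u_j<1$ and
$-\beta\leq u_{j+1}-\epsilon_{j+1}<\alpha$. With the bounds on $G_j$ this gives
\begin{equation}\label{Zbound}
-\alpha-o(1)\leq Z_j\leq1+2\beta+o(1)=\sqrt5+o(1).
\end{equation}
On the other hand, Eq.~\eqref{gaps} gives
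$$Z_{j+p}=-\beta Z_j+\varphi^2\eta_j .$$
Hence $-0.24<\eta_j<1.39$ for large $j$, and so $\eta_j\in\{0,1\}$. Iterating
once more, we get $Z_{j+2p}=\alpha Z_j-\varphi\eta_j+\varphi^2\eta_{j+p}$. If
$(\eta_j,\eta_{j+p})=(1,0)$, this is at most
$\alpha\sqrt5-\varphi+o(1)<-0.7$. If $(\eta_j,\eta_{j+p})=(0,1)$, it is at
least $\varphi^2-\alpha^2-o(1)>2.4$. Both contradict \eqref{Zbound}, so
$\eta_{j+p}=\eta_j$. Finally,
$Z_{j+p}-\varphi\eta_{j+p}=-\beta(Z_j-\varphi\eta_j)$, so
$Z_j-\varphi\eta_j\to0$.
\end{proof}

\begin{theorem}\label{rigid}
If the rank $p$ is positive, then for all large $j$ we have
$$\epsilon_j=\eta_j=1,\qquad e_j=p,\qquad m_j=\lfloor\alpha p\rfloor .$$
Moreover,
\begin{equation}\label{admissible}
\alpha\beta\leq\{\alpha p\}<\beta .
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{esum} and Lemmas~\ref{offset} and \ref{eta}, the sequence $e_j$
is eventually a constant $e\geq1$. Let $\mu_1=\lfloor\alpha e\rfloor$, and let
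$\mu_0$ be the integer nearest to $\alpha e$. Compare \eqref{urec} with
\eqref{window}. If $\epsilon_{j+2p}=1$, then $m_j$ is within $o(1)$ of
$[\alpha e-1,\alpha e]$, so $m_j=\mu_1$. If $\epsilon_{j+2p}=0$, then
$|m_j-\alpha e|\leq\alpha+o(1)<1/2$, so $m_j=\mu_0$. For $i=0,1$, the
contraction $u\mapsto\alpha u+\alpha e-\mu_i$ has the fixed point
$$u_i^*=\beta(e-\mu_i)-\mu_i .$$
Since $\mu_i<\alpha e+1/2<e$ and $\beta$ is irrational, $u_i^*$ is neither an
integer nor equal to $\alpha=1-\beta$.

Let $b_j=|\epsilon_{j+1}-\eta_j|$, and put
$$\Delta_j=\begin{cases}
G_j-\alpha+b_j,&\text{if $\eta_j=1$;}\\
1-G_j+b_j,&\text{if $\eta_j=0$.}
\end{cases}$$
The bounds on $G_j$, Eq.~\eqref{link}, and Eq.~\eqref{Grec} give, in turn,
\begin{equation}\label{Delta}
\Delta_j\geq b_j-o(1),\qquad \Delta_j=|u_{j+1}-u_j|+o(1),\qquad
\Delta_{j+2p}=\alpha\Delta_j+b_{j+2p}+o(1).
\end{equation}

Suppose that $b_j=1$ infinitely often, and let $j\to\infty$ through these
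indices. Then $|u_{j+1}-u_j|\to1$, so $u_{j+1}$ is within $o(1)$ of an integer.
For each fixed $k\geq1$ we eventually have $b_{j-2pk}=0$, since otherwise
\eqref{Delta} would give $|u_{j+1}-u_j|\geq1+\alpha^k-o(1)$. Pass to a
subsequence on which $\eta_j$ is a constant $i$. Then, for each fixed $k\geq1$,
we eventually have $\epsilon_{j+1-2pk}=i$. So $u_{j+1-2p}$ arises from
arbitrarily many successive applications of the $i$'th contraction, with errors
$o(1)$, and $u_{j+1-2p}\to u_i^*$. One more use of \eqref{urec} shows that
$u_{j+1}-u_i^*$ is within $o(1)$ of an integer. Thus $u_i^*$ is an integer, a
contradiction.

Hence $\epsilon_{j+1}=\eta_j$ for all large $j$, and $\epsilon_j$ eventually has
period $p$. By \eqref{urec} we have $u_j-u^*_{\epsilon_j}\to0$, and by
\eqref{Delta} we have $u_{j+1}-u_j\to0$. If $\epsilon_j$ took both values
infinitely often, then $u_0^*=u_1^*$, and \eqref{window} would force this common
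value to be $\alpha$, which is impossible. So $\epsilon_j$ and $\eta_j$ are
eventually equal to the same constant. By Eq.~\eqref{esum} and $e\geq1$, this
constant is $1$, and $e=p$. Finally, $u_1^*=\{\alpha p\}/\beta$ is not an
integer and lies in $[\alpha,1]$ by \eqref{window}. This proves
\eqref{admissible}.
\end{proof}

Condition \eqref{admissible} is equivalent to $\{\alpha(p+1)\}\geq\beta$, which
says that the interval $(\alpha(p+1),\alpha(p+2)]$ contains an integer $m$.
Therefore
\begin{equation}\label{wythoff}
\text{\eqref{admissible} holds}\quad\Longleftrightarrow\quad
p=\lfloor m\varphi^2\rfloor-1\text{ for some $m\geq1$}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(a)--(c)]
For $p=0$, use Proposition~\ref{asym} and Theorem~\ref{zero}. Let $p\geq1$. By
Theorem~\ref{rigid} the large omitted numbers are exactly the large $s_j$, so
$L_j=V_j-1$ up to a shift of the index. Eq.~\eqref{gaps} with $\eta_j=1$ gives
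$V_{j+2p}=V_{j+p}+V_j-1$, which is (c). Thus $L_j$, and hence $s_j$, has the
order of magnitude $\varphi^{j/p}$. So $M(X)=p\log_\varphi X+O(1)$, and
Proposition~\ref{asym} completes (a).

To finish (b) we use the usual pumping argument for synchronized sequences
(cf.\ \cite{Shallit21}). If $a$ were synchronized, some automaton, with $Q$
states say, would recognize
$$\{(n,r)\in\Enn^2: n>N,\ a(n)<n,\ a(n)=\lfloor n/\varphi\rfloor+r\}.$$
The condition $a(n)<n$ means $\delta(n)=0$, and then $a(n)=h(n)$. This happens
infinitely often, as $h(n)\sim n/\varphi$. By (a), the accepted pairs satisfy
$r=p\log_\varphi n+O(1)$, and $r$ is unbounded. Given an accepted pair $(n,r)$,
delete loops from the part of the computation that reads the leading zeros of
$r$. We obtain an accepted pair $(n',r)$ in which $n'$ has at most $Q$ more
digits than $r$. Then $n'=O(r)$, so $r=O(\log r)$, which is false for large $r$.
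\end{proof}

\section{Going further}

\subsection{Computing the rank}

Condition \eqref{terminal} is a finite certificate for rank $0$. We now give
one for each positive rank. For a binary word $y$ with $|y|_0$ zeros and
$|y|_1$ ones, put $\|y\|=2|y|_0+|y|_1$. Then
$$|\sigma(y)|=|y|+\|y\|,\qquad \|\sigma(y)\|=|y|+2\|y\| .$$
Call a set $\Pi$ of binary words of length $p$ \emph{closed} if, for every
$\pi\in\Pi$, the word $0\sigma(\pi)$ has a prefix $\kappa0\pi'$ with
$|\kappa|=p-1$ and $\pi'\in\Pi$, and if $|\kappa|_1$ is the same for all
$\pi\in\Pi$. For a word $y$ that begins with $\pi\in\Pi$, write $\kappa(y)$ for
this $\kappa$.

\begin{definition}
Let $p\geq1$ and $v=h(n-1)$. The index $n$ is \emph{$p$-stable} if
$v\in U_{n-1}$ and $v+1<n$, and there are a closed set $\Pi$ and words
$y_0,\ldots,y_{2p-1}$, each containing a $0$ and having a prefix in $\Pi$, such
that
\begin{itemize}
\item[(S1)] $|y_{i+p}|=\|y_i\|$ and $\|y_{i+p}\|=|\sigma(y_i)|$ for
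$0\leq i<p$;
\item[(S2)] the characteristic word $q$ of $U_{n-1}$ on $(v,v+n]$ satisfies
$$q\,0\,\kappa(y_0)=0y_0\,0y_1\cdots0y_{2p-1};$$
\item[(S3)] $U_{n-1}\cap[v+n,\infty)=\{\xi_0,\ldots,\xi_{p-1}\}$, where
$\xi_0=v+n$ and $\xi_{i+1}=\xi_i+|\sigma(y_i)|+1$.
\end{itemize}
\end{definition}

\begin{theorem}\label{stable}
A seed has rank $p\geq1$ if and only if some index is $p$-stable.
\end{theorem}

\begin{proof}
Let $n$ be $p$-stable. We show that $n'=n+\|y_0\|$ is also $p$-stable. Then
$P_1=p$ infinitely often by (S3), so the rank is $p$.

Comparing lengths in (S2) and using (S1), we get
$n=p+\sum_{i<p}|\sigma(y_i)|$. Hence $\xi_p=v+2n$. The numbers $v$ and $v+n$
have been used, and $\xi_p$ has not. So $a(n)=\xi_p$ and $h(n)=v+2<n+1$. Put
$v'=v+1+|y_0|$. Then $v'<\xi_0$, and $y_0$ is the characteristic word of $U_n$
on $[v+2,v']$.

No element of $U_n$ lies strictly between $\xi_0$ and $\xi_1$. So the following
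steps have $\delta\in\{0,1\}$ as long as $\ell_1<\xi_1$. During them $h$ visits
$v+2,v+3,\ldots$ in turn, and the terms with $\delta=1$ occupy the ones in a
copy of $\sigma(y_0)$ starting at $\ell_1(n+1)=\xi_0+3$. This continues until
the last $1$ of that copy, whose position is $\xi_0+|\sigma(y_0)|+1=\xi_1$. It
is reached at index $n'$, where
$$h(n'-1)=v'\in U_{n'-1},\qquad v'+n'=\xi_1 .$$
We have $v'+1<n'$ because $\|y_0\|>|y_0|$. The characteristic word $q'$ of
$U_{n'-1}$ on $(v',\xi_1]$ satisfies
\begin{equation}\label{newq}
0y_0\,q'\,0=q\,00\,\sigma(y_0).
\end{equation}

Define $y_{2p}$ by $0\,\sigma(y_0)\,\kappa(y_1)=\kappa(y_0)\,0\,y_{2p}$. Since
$\Pi$ is closed, $y_{2p}$ has a prefix in $\Pi$, and it has the same numbers of
zeros and ones as $\sigma(y_0)$. Therefore $|y_{2p}|=\|y_p\|$ and
$\|y_{2p}\|=|y_0|+2\|y_0\|=|\sigma(y_p)|$, which gives (S1) for
$y_1,\ldots,y_{2p}$. Appending $\kappa(y_1)$ to Eq.~\eqref{newq} and cancelling
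$0y_0$ gives (S2). Condition (S3) holds with $\xi_1,\ldots,\xi_p$.

Conversely, suppose the rank is $p\geq1$, and use the notation of
Section~\ref{positive} with $j$ large. Let $y_j$ be the factor of $w$ strictly
between $s_j$ and $s_{j+1}$. Then $|y_j|=V_j-1\to\infty$ and $\|y_j\|=D_j$, and
$y_j$ contains a $0$ by Lemma~\ref{blocks}. The word $0\sigma(y_j)$ occurs at
position $x_j+2$. By Theorem~\ref{rigid}, its $p$'th letter is the $0$ at
$s_{j+2p}$, and the letters before that contain $\lfloor\alpha p\rfloor$ ones.
So the length-$p$ prefixes of the words $y_j$, for large $j$, form a closed set.

We check that $n_j$ is $p$-stable with the words $y_j,\ldots,y_{j+2p-1}$. We
have $v_j\in U_{n_j-1}$ and $v_j+2=h(n_j)<n_j+1$. Condition (S1) is
Eq.~\eqref{gaps}. Condition (S2) holds because $w$ agrees with the
characteristic word of $U_{n_j-1}$ on $(v_j,x_j]$, and $v_{j+2p}=x_j+p$.
Condition (S3) holds with $x_j,\ldots,x_{j+p-1}$, because
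$x_{i+1}-x_i=V_i+D_i=|\sigma(y_i)|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(e)]
Compute the terms one at a time. At each index $n\geq N+2$, test whether
\eqref{terminal} holds, and whether $n$ is $P_1(n)$-stable. The second test is
a finite search, since the words $y_i$ have total length less than $n$. By
Theorems~\ref{zero} and \ref{stable}, one of the tests eventually succeeds, and
then the rank is $P_1(n)$. Theorem~\ref{zero} supplies the rest.
\end{proof}

\subsection{Which ranks occur}

\begin{proof}[Proof of Theorem~\ref{main}(d)]
Theorem~\ref{rigid} and \eqref{wythoff} exclude all values not listed, and
Venkatachala's sequence has rank $0$. Let $p\geq1$ satisfy \eqref{admissible}.
Put $u=\{\alpha p\}/\beta\in[\alpha,1)$, so that $\{\alpha u+\alpha p\}=u$. By
Eq.~\eqref{rot},
$$0\,\sigma(\cc_u)=\cc_{\alpha u}=\kappa\,0\,\cc_u$$
for a word $\kappa$ of length $p-1$. So if $\pi$ is the length-$p$ prefix of
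$\cc_u$, then $\{\pi\}$ is closed.

Let $y=\pi0^{2p+1}$. Choose a word $y'$ with $|y|$ zeros and $|y|_0$ ones that
begins with $\pi$ and ends with $10\kappa$. This is possible because only
$2p+1$ letters are prescribed. Taking $y_i=y$ and $y_{i+p}=y'$ for $0\leq i<p$
gives (S1). Define $q$ by the equation in (S2), and note that $q$ ends in $1$.
Put $n=|q|$ and $v=0$. Let $U$ consist of $0$ and the numbers prescribed by
(S2) and (S3). Then $n$ is $p$-stable for the seed $(n-1,U,0)$, which therefore
has rank $p$.

We now turn this seed into a list. We need an $m$ with $0\in U_m$,
$|U_m|=m+1$, and $S_m=\sum_{x\in U_m}x$. The errors in the last two equations
do not depend on $m$. The set $U_\infty=\bigcup_mU_m$ contains $0$, and both it
and its complement are infinite. Insert or delete finitely many positive
elements of $U_\infty$ to correct the first error. Then repeatedly replace a
positive element by an adjacent non-element. Each such move changes the sum by
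$+1$ or $-1$, as we choose, so finitely many moves correct the second error.

Take $m$ so large that all the affected numbers are below $h(m)$, and make the
same changes in $U_m$. For $m'>m$ we have $h(m)\leq h(m'-1)<m'$, so no candidate
for $a(m')$ is below $h(m)$. Hence the later terms, and the rank, are unchanged.
\end{proof}

\subsection{A small example}

\begin{theorem}
The greedy continuation of $1,3,8,12$ omits exactly the numbers $2$, $4$, and
$F_i+i$ for $i\geq3$. It is not Fibonacci-synchronized.
\end{theorem}

\begin{proof}
From Table~\ref{tab1} we see that $n=22$ is $1$-stable, with $v=19$,
$\Pi=\{0,1\}$, and
$$y_0=01010010,\qquad y_1=1001001010010 .$$
Here $|y_0|=8$, $\|y_0\|=|y_1|=13$, and $\|y_1\|=21$. So the rank is $1$, and
the sequence is not synchronized. The omitted numbers below $19$ are
$2,4,5,7,10,14$. By the proof of Theorem~\ref{stable}, the remaining ones start
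at $20=F_7+7$ and are separated by runs of $|y_i|=F_{i+6}$ integers, for
$i\geq0$. So they are the numbers $F_i+i$ with $i\geq7$.
\end{proof}

\end{document}
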